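# The Exact Complexity of Two-Clock Almost Non-Zeno Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vialard proved that the Value Problem is decidable for two-clock almost non-Zeno weighted timed games. Guilmant, Ouaknine, Vialard and Wuttke extended this to almost divergent games, in triply exponential time. We determine the exact complexity. For turn-based games with two bounded clocks and constants in binary, the problem is complete for alternating doubly exponential time with exponentially many alternations. In particular, it is in 2EXPSPACE and is 2NEXPTIME-hard. The same holds for the Existence Problem. The upper bound allows integer weights and only requires the weight of every cycle to be zero or bounded away from zero, so positive and negative cycles may share a component. The lower bound already holds for strictly non-Zeno games with non-negative weights.

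## 1 Introduction

The *timed automata* of Alur and Dill [2] describe real-time systems by means of clocks that can be tested and reset. In a *weighted timed game* (WTG), two players share the locations of such an automaton, and both waiting and moving have a cost. Player Min wants to reach a goal cheaply, and Player Max opposes her.

A threshold $c$ gives rise to two questions. The *Value Problem* asks whether Min can guarantee cost at most $c+\varepsilon$ for every $\varepsilon>0$. The *Existence Problem* asks whether she can guarantee cost at most $c$.

The Value Problem is decidable with one clock [8, 17]. It is undecidable with three clocks [7], and even with two [14]. With several clocks, positive results come from restricting the cycles of the region graph. A game with non-negative weights is *strictly non-Zeno* if its cycles weigh at least 1, and such games are decidable [6]. It is *almost non-Zeno* if cycles of weight 0 are also allowed [7]. A game with integer weights is *almost divergent* if, in each strongly connected component, the cycle weights all lie in $\{0\}\cup[1,\infty)$ or all lie in $(-\infty,-1]\cup\{0\}$ [10].

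The last two classes are undecidable in general [7]. Vialard [18] showed that the Value Problem becomes decidable for almost non-Zeno games with two clocks. The journal version [14] contains an extension to almost divergent games, due to Wuttke, and computes the value in 3EXPTIME. The method relaxes strict guards, which preserves the value but not the answer to the Existence Problem. The best published lower bound we know of is the EXPTIME-hardness inherited from timed games [16].

| Two-clock games | Weights | Value Problem, previously | Value and Existence, here |
|---|---|---|---|
| Almost non-Zeno | $\mathbb N$ | decidable [18], 3EXPTIME [14] | 2AEXP(exp)-complete |
| Almost divergent | $\mathbb Z$ | 3EXPTIME [14] | 2AEXP(exp)-complete |
| Zero-isolated | $\mathbb Z$ | | 2AEXP(exp)-complete |

### Contributions

Let 2AEXP(exp) be the class of problems decided by alternating Turing machines in time $2^{2^{\mathrm{poly}(n)}}$ with $2^{\mathrm{poly}(n)}$ alternations. Then

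$$\text{2NEXPTIME}\subseteq\text{2AEXP(exp)}\subseteq\text{2EXPSPACE}\subseteq\text{3EXPTIME}.$$

We call a game *zero-isolated* if the weights of its cycles are zero or bounded away from zero (Definition 3). This drops the sign condition from almost divergence.

**Theorem 1.** *For turn-based zero-isolated WTGs with two bounded clocks and integer weights, the Value Problem and the Existence Problem are in 2AEXP(exp).*

**Theorem 2.** *With constants in binary, both problems are 2AEXP(exp)-hard under polynomial-time reductions, already for turn-based strictly non-Zeno WTGs with two bounded clocks and non-negative weights.*

Like [7, 18], the proof of Theorem 1 decomposes the game into *kernels*. Ours are determined by the budgets Min has held so far, which makes the signs of cycles irrelevant. The main step shows that, from a suitable guess, a kernel is solved in linearly many iterations, however complicated its exits are. This yields a sentence of linear real arithmetic of exponential length.

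Theorem 2 rests on the fact that two clocks suffice to compose value functions, up to a scale factor. Repeated squaring then simulates doubly exponentially long computations.

## 2 Definitions

A **two-clock turn-based WTG** has clocks $x,y$ and a finite set of locations, each owned by Min or Max. Some locations are **goals** and have no outgoing transition. A transition $t:\ell\xrightarrow{C,X}\ell'$ has a guard $C$, which is a conjunction of comparisons between a clock and a natural number, and a set $X$ of clocks to reset. A function $w$ gives integer weights to locations and transitions. All numbers are written in binary.

In a configuration $(\ell,\nu)$, the owner of $\ell$ chooses a delay $d\ge0$ and a transition $t$ with $\nu+d\models C$. This **move** leads to $(\ell',(\nu+d)[X:=0])$ and weighs $d\,w(\ell)+w(t)$. A **run** is a sequence of moves, and a **play** is a maximal run. A finite run weighs the sum of its moves, and an infinite play weighs $+\infty$.

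Following the conventions of [10, 18], only goal configurations are deadlocked, and **clocks are bounded**: every guard implies $x,y\le M_0$, and valuations range over $[0,M_0]^2$.

A **strategy** chooses a player's move as a function of the run so far. Min **guarantees** $b\in\mathbb R$ if she has a strategy all of whose plays weigh at most $b$. The **value** is the infimum of the numbers she guarantees. Given a rational configuration and a rational $c$, the Value Problem asks whether the value is at most $c$, and the Existence Problem asks whether Min guarantees $c$.

The lines $x=i$, $y=i$ and $y-x=i$, for $i\in\mathbb Z$, cut $[0,M_0]^2$ into **regions**. We call points and open horizontal or vertical segments **thin**. We call open diagonal segments and open triangles **thick**.

The **region graph** has the pairs $(\ell,r)$ as nodes. An edge from $(\ell,r)$ consists of a transition $\ell\xrightarrow{C,X}\ell'$ and a **firing region** $r'$ that satisfies $C$ and is reachable from $r$ by waiting. Its target is $(\ell',r'[X:=0])$. Every edge can be followed from every valuation of its source [2]. As in [7, 10], cycles need not be simple.

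Let $n$ be the number of nodes and $E$ the set of edges, and put $W=n\,(M_0\max_\ell|w(\ell)|+\max_t|w(t)|)$. Then $n$, $|E|$ and $W$ are at most exponential in the size of the game.

A set is **semilinear** if it is first-order definable in $(\mathbb R,+,<,0,1)$ with real parameters. By quantifier elimination, a semilinear subset of a line is a finite union of intervals.

## 3 Unfolding Zero-Isolated Weighted Timed Games

**Definition 3.** A WTG is **zero-isolated** if there is $\kappa>0$ such that every run following a cycle of the region graph has weight 0 or weight of absolute value at least $\kappa$.

Almost divergent games are zero-isolated. So is every game whose locations of non-zero weight lie outside cycles, whatever its transition weights. The inclusion is therefore strict.

Fix a zero-isolated game with two clocks. The next two lemmas are proved in Appendix A.

**Lemma 4.** *One can compute in exponential time a map $\omega:E\to\frac12\mathbb Z\cap[-W,W]$ with the following property. The runs following a cycle $\pi$ all weigh at least $1$ if $\omega(\pi)>0$, exactly $0$ if $\omega(\pi)=0$, and at most $-1$ if $\omega(\pi)<0$. Here $\omega(\pi)$ is the sum of $\omega$ along $\pi$.*

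**Lemma 5.** *One can partition the nodes in exponential time into $V_+$, $V_-$ and $V_0$ such that Min guarantees no real number from $V_+$, and every real number from $V_-$. From $V_0$ she guarantees $W$ and nothing below $-W$.*

### Budgets

A **position** $(v,b,\nu)$ consists of a node $v$, a **budget** $b\in\mathbb R$ and a valuation $\nu$ in the region of $v$. Each move subtracts its weight from the budget. The position is **winning** if Min guarantees $b$ from it.

A position is **live** if $v\in V_0$ is not a goal and $|b|\le W$. Otherwise it is **settled**. By Lemma 5, a settled position is winning exactly when $v$ is a goal and $b\ge0$, or $v\in V_-$, or $v\in V_0$ and $b>W$.

A node is **quiet** if its location has weight 0 or its region is thin. An edge is **quiet** if its target is quiet and one of the following holds:

- its source location has weight 0;
- its source region and its firing region are both thin.

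All moves from a given position along a quiet edge have the same weight. A move of a run is **internal** if it follows a quiet edge and leads to a live position whose budget has already occurred in the run. Other moves are **external**.

**Lemma 6.** *A run through live positions has at most $K=|E|(2W+1)^2$ external moves.*

*Proof.* By Lemma 4, two budgets held at the same node are equal or differ by at least 1. So the moves of the run produce at most $K$ triples (edge, budget before, budget after). Suppose two moves produce the same triple, with edge $e$. It suffices to show that $e$ is quiet, since the later move is then internal.

Let $\rho$ be the part of the run from just after the first move to just after the second. Let $\rho'$ be the part from just before the first to just before the second. Both follow cycles and weigh 0. By Lemma 4, all runs following these cycles weigh 0.

If the target of $e$ were not quiet, we could start $\rho$ slightly earlier in the same thick region and lengthen its first delay accordingly. This would change its weight. The same argument for $\rho'$ shows that the source is quiet. Finally, if the source location had non-zero weight and the firing region were thick, slightly lengthening the last delay of $\rho$ would change its weight. ∎

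### Kernels

**Definition 7.** A **kernel game** is given by budgets $b_1,\dots,b_j$ and a semilinear set $N$ of positions. Its positions are the live positions with budget in $\{b_1,\dots,b_j\}$, and its **states** are their pairs $(v,b)$.

Let $\mathrm{Succ}(p,e)$ be the set of positions reached from $p$ along $e$. The pair $(p,e)$ is **internal** if $e$ is quiet and $\mathrm{Succ}(p,e)$ consists of kernel positions, which then share one state. Otherwise it is **external**.

Given a set $U$ of kernel positions, let the **target** of a pair be $U$ if the pair is internal, and $N$ otherwise. The set $\Phi(U)$ consists of:

- the kernel positions $p$ of Min such that $\mathrm{Succ}(p,e)$ meets its target for some $e$;
- the kernel positions $p$ of Max such that $\mathrm{Succ}(p,e)$ is contained in its target for every $e$.

Put $\Psi(U)=U\cup\Phi(U)$, and let $Z$ be the least fixed point of $\Phi$.

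As in any reachability game, $Z$ is the set of positions from which Min can force the play to make an external move, the first such move ending in $N$. It is contained in every $U$ with $\Phi(U)\subseteq U$.

A **seed** is a set of kernel positions that, in each state, is the intersection of the region with a union of two boxes. A box is a product of two intervals, possibly empty. A seed is described by $O(nj)$ real parameters.

**Theorem 8.** *In a kernel game with at most $m$ states, $Z=\Psi^{5m}(S)$ for some seed $S$.*

The number of iterations does not depend on $N$. We prove this in Section 4. To deduce Theorem 1, we need a classical device for abbreviating formulas [13], recalled in Appendix A.

**Lemma 9.** *Let each of $R_1,\dots,R_k$ be defined from $+,<,0,1$ and the earlier relations by a first-order formula of length at most $s$. Then a definition of $R_k$ in $(\mathbb R,+,<,0,1)$ can be computed in time polynomial in $k$ and $s$.*

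*Proof of Theorem 1.* Put $Z_{K+2}=\emptyset$. For $j=K+1,\dots,1$, let $Z_j(b_1,\dots,b_j)$ be the set $Z$ of the kernel game with these budgets in which $N$ consists of:

- the settled winning positions;
- the live positions $(v,b,\nu)$ that belong to $Z_{j+1}(b_1,\dots,b_j,b)$.

Suppose the budgets seen so far are $b_1,\dots,b_j$. By downward induction, $Z_j(b_1,\dots,b_j)$ is the set of kernel positions from which Min can force the play to leave the live positions at a winning one, while making at most $K+1-j$ external moves into live positions. By Lemma 6, this restriction is vacuous for $j=1$. Hence a live position $(v,b,\nu)$ is winning if and only if it belongs to $Z_1(b)$.

For a seed $S_\theta$ with parameters $\theta$, write $U_\theta=\Psi^{5nj}(S_\theta)$. Theorem 8 gives

$$p\in Z_j(b_1,\dots,b_j)\iff\forall\theta\ \bigl(\Phi(U_\theta)\subseteq U_\theta\ \Rightarrow\ p\in U_\theta\bigr).$$

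Encode nodes by integers, and treat the budgets and $\theta$ as free variables. The seed, each application of $\Phi$ or $\Psi$, and the equivalence above are first-order definitions of exponential length. There are $O(nK^2)$ of them. Lemma 9 therefore produces, in exponential time, a formula $\mathrm{Win}(v,b,\nu)$ defining the winning positions.

The Existence Problem is the sentence $\mathrm{Win}(v,c,\nu)$. The Value Problem is the sentence $\forall b>c\ \mathrm{Win}(v,b,\nu)$. By Berman's theorem [3], sentences of length $s$ over $(\mathbb R,+,<,0,1)$ are decided in alternating time $2^{O(s)}$ with $O(s)$ alternations. ∎

## 4 Seeded Iteration in Two-Clock Kernel Games

### 4.1 Fibres

The **phase** of a position is the fractional part $\Delta\in[0,1)$ of $y-x$. This is essentially Vialard's circular clock difference [18]. A **fibre** is a non-empty set consisting of all kernel positions with a given state and phase. It is a point if the region is thin, and an open segment ordered by time if the region is thick.

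Call $q$ a **segment state** if its region is a horizontal or vertical segment. For such a state, $U_q\subseteq(0,1)$ denotes the set of phases of the positions of $U$ in state $q$.

A set is **regular** if its trace on each fibre of a quiet state is an initial part when Min owns the state, and a final part when Max does.

Every set $\Phi(U)$ is regular. Indeed, a quiet state with a thick region has weight 0. So if $p$ precedes $p'$ on one of its fibres, then $\mathrm{Succ}(p,e)\supseteq\mathrm{Succ}(p',e)$, and the two pairs are both internal or both external. It follows that $Z$ is regular and that $\Psi$ preserves regularity. Being first-order definable, $\Psi$ also preserves semilinearity.

By **testing** a set against $U$ we mean asking whether it meets $U$, if Min is to move, or whether it is contained in $U$, if Max is.

**Lemma 10.** *Let $U$ be regular. Let $(p,e)$ be internal with target state $q$, where $p$ has valuation $\nu$ and phase $\Delta$. Testing $\mathrm{Succ}(p,e)$ amounts to one of the following, the case depending only on $e$:*

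- *(A) testing the whole fibre of $q$ of phase $\Delta$, or of phase $0$;*
- *(B) asking whether $(q,\nu)\in U$;*
- *(C) testing an interval $I(p)$ against $U_q$, where $q$ is a segment state.*

*In case (C), if the firing region is not the source region, then $I(p)$ is $(0,\Delta)$ or $(\Delta,1)$. Otherwise $I(p)$ increases to one of these intervals as $p$ approaches the start of its fibre. As $p$ approaches the other extremity, $I(p)$ is a shrinking one-sided punctured neighbourhood of $0$, $\Delta$ or $1$.*

*Proof.* If the firing region is thin, or both clocks are reset, there is a single successor. Its region is thin and its phase is $\Delta$ or 0, which gives (A). From now on, assume that the firing region is thick.

Suppose no clock is reset. If the firing region is not the source region, the successors form a whole fibre. Otherwise they form the final part, starting at $\nu$, of a fibre of the quiet state $q$. If $p$ and $q$ have the same owner, regularity gives (B). If they have different owners, regularity gives (A), because a non-empty final part meets every other non-empty final part, and an initial part containing a non-empty final part is the whole fibre.

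Suppose exactly one clock is reset. Let $\bar x,\bar y$ be the fractional parts of the clocks at firing time. The new phase is $\bar y$ if $x$ is reset, and $1-\bar x$ if $y$ is reset. While time crosses the firing region, each of these quantities runs monotonically through $(\Delta,1)$ if $\bar x\le\bar y$, and through $(0,\Delta)$ otherwise. This gives (C). ∎

### 4.2 Profiles

Each fibre has two **ends**. A property holds at an end if it holds at all positions of the fibre close enough to that extremity. For a one-point fibre, both ends are the point. At an end, either a semilinear property or its negation holds.

The **profile** of a semilinear set $U$ at $\Delta$ is the vector $P(\Delta)\in\{0,1\}^{2m}$ recording which ends of the fibres of phase $\Delta$ of quiet states lie in $U$. The function $P$ is piecewise constant, so it has one-sided limits $P(\Delta^-)$ and $P(\Delta^+)$. If $U$ is regular, such a fibre meets $U$ exactly when one of its ends lies in $U$. It is contained in $U$ exactly when both do.

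**Lemma 11.** *Let $U$ be regular and semilinear, with profile $P$, and let $0<\Delta<1$. The profile of $\Psi(U)$ at $\Delta$ is determined by the following data:*

1. *for each end of phase $\Delta$ and each edge, whether the pair is internal there, its target state if so, and the outcome of its test against $N$ if not;*
2. *the vectors $P(0)$, $P(\Delta^-)$, $P(\Delta)$ and $P(\Delta^+)$;*
3. *for each segment state $q$, whether $U_q$ meets, and whether it contains, each of $(0,\Delta)$, $(\Delta,1)$, $(0,\varepsilon)$ and $(1-\varepsilon,1)$, for small $\varepsilon>0$.*

*Proof.* Apply Lemma 10 at an end. Tests (A) and (B) are read from $P(0)$ and $P(\Delta)$. A test (C) is read from item 3, unless $I(p)$ shrinks to $\Delta$. In that case it is read from $P(\Delta^\pm)$. ∎

**Observation 12.** *Let $U$ be regular and semilinear. If the sets $\Psi^i(U)$ have the same profile function for all $i\ge i_0$, then they are equal for all $i\ge i_0+m$.*

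*Proof.* From $i_0$ on, every test (A) or (C) has a fixed outcome at every position, as do the external tests. Only tests (B) remain. So for a fixed $\nu$, the increasing sets $\{q:(q,\nu)\in\Psi^i(U)\}$ obey a recurrence that does not depend on $i$. They stabilise within $m$ steps. ∎

*Proof of Theorem 8.* We first show that $Z$ is semilinear, by a finiteness argument in the spirit of [18]. The data in item 1 of Lemma 11 are semilinear in $\Delta$ and independent of $U$. Partition $(0,1)$ into finitely many points and open intervals on which they are constant.

If the profile of $U$ is constant on each cell, then so are the data in items 2 and 3, and hence so is the profile of $\Psi(U)$. The profiles of $\Psi^i(\emptyset)$ thus increase within a finite set. By Observation 12, the sequence reaches $Z$ after finitely many steps. So $Z$ is semilinear.

Let $S$ consist of:

- the positions of $Z$ of phase 0 in quiet states;
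- the first and last connected components of $Z_q$, for each segment state $q$.

Since $Z$ is regular, $S$ is a regular seed. Put $U^i=\Psi^i(S)$, with profile $P_i$. We have $S\subseteq U^i\subseteq Z$, so $P_i(0)$ is independent of $i$.

The data in item 3 are also independent of $i$. Indeed, an interval $(0,a)$ meets $Z_q$, or is contained in it, exactly when the same holds for the first component of $Z_q$. Intervals $(a,1)$ are symmetric. Lemma 11 therefore gives

$$P_{i+1}(\Delta)=F_\Delta\bigl(P_i(\Delta^-),P_i(\Delta),P_i(\Delta^+)\bigr),$$

where $F_\Delta$ does not depend on $i$.

For all but countably many $\Delta$, every $P_i$ is constant near $\Delta$. At such a phase the three arguments coincide, so the increasing sequence $P_i(\Delta)\in\{0,1\}^{2m}$ is constant from $i=2m$ on. These phases are dense. Hence at every $\Delta$, the limits $P_i(\Delta^\pm)$ are constant from $i=2m$ on. The recurrence then makes $P_i(\Delta)$ constant from $i=4m$ on.

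By Observation 12, $\Phi(U^{5m})\subseteq U^{5m}$. Thus $Z\subseteq U^{5m}\subseteq Z$. ∎

## 5 Transforming Alternating Machines into Two-Clock Games

The notation of this section is independent of Sections 3 and 4. The reduction has three steps.

- **Step 1:** Turn a machine into a program that manipulates functions of one variable.
- **Step 2:** Replace sums and compositions by crossings of monotone functions.
- **Step 3:** Evaluate the resulting program by a game.

Encoding quantifiers in a value function is also the idea behind the one-clock lower bound of [12]. The additional power here comes from composition.

A **program** is a list of assignments to registers. Some blocks may be enclosed in non-nested loops "repeat $i$ times", with $i$ in binary. Registers hold continuous piecewise affine functions. We write $\mathrm{id}$ for the identity and $F^j$ for the $j$-th iterate of $F$.

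### 5.1 Function Programs

In a **function program**, all functions have domain $[0,1]$. The initial ones are given explicitly by rational data, and include $1$ and $\mathrm{id}$. The operations are:

- $\lambda F$ for rational $|\lambda|\le1$, $F+G$, and $\max(F,G)$;
- $F\circ G$, provided $G$ has values in $[0,1]$;
- $\mathrm{pre}\,F:u\mapsto\max_{t\le u}F(t)$.

**Lemma 13.** *For $L\in$ 2AEXP(exp), one can map a word $w$ in polynomial time to a function program whose output is the constant $-\frac12$ if $w\in L$, and $\frac12$ otherwise.*

*Proof.* Choose $A=2^a$ with $a\ge1$ a sufficiently large polynomial in $|w|$. Put $N=2^A$ and $J=AN$. Listing the choices made in each alternation phase gives

$$w\in L\iff\forall z_1\exists z_2\cdots\exists z_A\in\{\mathtt0,\mathtt1\}^N:\ T\text{ accepts }z_1\cdots z_A.$$

Here $T$ is a deterministic one-tape machine, built from $w$ in polynomial time. It runs in time $2^{O(A)}$, and uses only the cells of its input and one starting cell $\triangleright$ to their left.

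Write the successive configurations of $T$ on $z$ as one sequence $d_1d_2\cdots$, beginning with $\#\triangleright z\,\#$. Over an alphabet $\Sigma$ of polynomial size, the usual local rule gives

$$d_{i+J+3}=\mathrm{rule}(d_i,d_{i+1},d_{i+2}).$$

Let the rule write a special letter $\top$ upon acceptance, and whenever one of its arguments is $\top$. If $\top$ appears, it occupies every index at least $(J+2)^2$ further on. So for a suitable constant $c$, the machine accepts exactly when $d_{1+2^{cA}}=\top$.

*Encoding.* Identify $\Sigma$ with $\{4,8,\dots,4|\Sigma|\}$ and put $B=4|\Sigma|+4$. For a word $d=d_1\cdots d_j$, let

$$\langle d\rangle=\sum_i d_iB^{-i},\qquad [d]=[\langle d\rangle,\langle d\rangle+B^{-j}].$$

The intervals of distinct words of length $j$ are at least $3B^{-j}$ apart. The interval of a proper extension of $d$ lies in the interior of $[d]$.

For $F:[0,1]\to[0,1]$, two consecutive loops compute $F^{i2^j}$, with $i,j$ in binary. By iterating $\mathrm{id}/B$ and $\min(1,B\,\mathrm{id})$, we obtain $B^{-j}\mathrm{id}$ and $\min(1,B^j\mathrm{id})$ for $j\in\{J,J-N\}$.

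*Running $T$.* By interpolation, choose explicit functions $S,O,\chi$ with values in $[0,1]$ such that, for all letters $d,d',d''$:

- $S(t)=Bt-d$ on $[d]$;
- $O=\mathrm{rule}(d,d',d'')/B^3$ on $[dd'd'']$;
- $\chi=1$ on $[\top]$, and $\chi=0$ on $[d]$ for $d\ne\top$.

Then $R=\min(1,S+B^{-J}O)$ maps $\langle d_i\cdots d_{i+J+2}\rangle$ to $\langle d_{i+1}\cdots d_{i+J+3}\rangle$. Let $\iota$ be the following function, truncated to $[0,1]$:

$$\langle\#\triangleright\rangle+B^{-2}(\mathrm{id}-B^{-J}S^J)+\#\cdot B^{-J-3}.$$

For a binary word $z$ of length $J$, it equals $\langle\#\triangleright z\,\#\rangle$ on all of $[z]$.

Say that $G:[0,1]\to[0,1]$ *encodes* a predicate $Q$ on such words if $G=Q(z)\in\{0,1\}$ on each $[z]$. Then $\chi\circ R^{2^{cA}}\circ\iota$ encodes acceptance by $T$.

*A mask.* Let $V_j$ be the union of the intervals of the binary words of length $j$. Choose an explicit $\varphi_1:[0,1]\to[0,1]$ equal to 1 on $V_2$ and to 0 outside $V_1$. Put $\varphi_{2j}=\min(\varphi_j,\varphi_j\circ S^j)$. By induction, $\varphi_j$ is 1 on $V_{j+1}$ and 0 outside $V_j$. One loop computes $\varphi_J$.

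*Quantifiers.* Suppose $G$ encodes $Q$, and put $\delta=B^{-(J-N)}$. Define

$$F=2\delta\min(G,\varphi_J),\qquad \tilde F(u)=\max_t\bigl(F(t)-|t-u|\bigr).$$

The maximum over $t\le u$ is $\mathrm{pre}(F+\mathrm{id})-\mathrm{id}$. The maximum over $t\ge u$ is obtained by reflecting with $1-\mathrm{id}$. So the program can compute $\tilde F$, which has values in $[0,1]$.

Let $u\in[z']$, where $z'$ is binary of length $J-N$. If $Q(z'z)$ holds for some $z$, then any $t\in[z'z\mathtt0]$ shows that $\tilde F(u)\ge\delta$. Otherwise every $t$ with $F(t)>0$ is at distance at least $3\delta$ from $u$, and $\tilde F(u)=0$. Hence

$$1-\min(1,\mathrm{id}/\delta)\circ\tilde F\circ S^N$$

encodes the predicate $z_1\cdots z_A\mapsto\neg\exists z\,Q(z_2\cdots z_Az)$.

Repeat this step $A$ times. Since $A$ is even, the resulting $G$ encodes the constant predicate "$w\in L$". Output $\frac12-G(u_0)$, where $u_0=\langle\mathtt{000}\cdots\rangle$ is the digit of the letter $\mathtt0$ divided by $B-1$. ∎

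### 5.2 Crossing Programs

In a **crossing program**, each register has a fixed domain, which is a closed rational subinterval of $[-9,9]$. Registers initially hold 0, and their values must stay in $[-9,9]$. There are four instructions.

- **(I1)** $X:=\pm Y+a\,\mathrm{id}+b$, with $a,b$ rational and $\mathrm{dom}\,X\subseteq\mathrm{dom}\,Y$.
- **(I2)** $X:=\max(Y,Z)$, with $\mathrm{dom}\,X\subseteq\mathrm{dom}\,Y\cap\mathrm{dom}\,Z$.
- **(I3)** $X(u):=\max\{Y(t):t\in\mathrm{dom}\,Y,\ t\le\max(u,\min\mathrm{dom}\,Y)\}$.
- **(I4)** $X:=\mathrm{cross}_{\beta,\sigma}(Y,Z)$, with rational $|\beta|\le1$ and $\sigma\in\{0,1\}$.

Instruction (I4) may only be executed under the following conditions. The functions $Y$ and $Z$ are 3-Lipschitz. For each $u\in\mathrm{dom}\,X$, the functions

$$t\mapsto Y(t)+\beta t\qquad\text{and}\qquad t\mapsto Z(u-\sigma t)+\beta t$$

are respectively non-decreasing and non-increasing where defined, and they agree at some point. Their common value, which is unique, is $X(u)$.

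**Lemma 14.** *A function program with constant non-zero output can be turned in polynomial time into a crossing program whose output has the same sign at $1/6$.*

*Proof.* Let $\mathcal H$ be the set of piecewise affine 1-Lipschitz functions on $[0,1]$ that vanish at 0 and 1. Each macro below uses a bounded number of instructions.

*Solving.* Let $f,g$ be 3-Lipschitz. Suppose the slopes of $f$ are at least $\mu\in(0,1]$, and its range contains that of $g$. Then

$$\mathrm{cross}_{-\mu,0}(f,g)=g-\mu\,f^{-1}\circ g.\tag{1}$$

With $f=\mathrm{id}$, this multiplies $g$ by any rational in $[0,1)$.

Call the function $h_m=\mathrm{id}/m$ on $[-1,1]$, for an integer $m\ge1$, a *handle*. With $f=\mathrm{id}+h_m$ and $\mu=1$, equation (1) computes $g/(m+1)$ whenever $|g|\le1$. In particular, it computes $h_{m+1}$ from $h_m$.

*Inverses.* For $f\in\mathcal H$, let $\hat f=(2\,\mathrm{id}+f)/3$. Its inverse $f^*:[0,\frac23]\to[0,1]$ has slopes in $[1,3]$. By (1),

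$$f^*=3\,\mathrm{id}-\mathrm{cross}_{-1,0}(2\,\mathrm{id}+f,\ 3\,\mathrm{id}).$$

*Sums.* Let $f,g\in\mathcal H$. Then $\mathrm{cross}_{0,1}(f^*,g^*)=(\hat f+\hat g)^{-1}$ on $[0,\frac43]$, since for $u=\hat f(v)+\hat g(v)$ the crossing occurs at $t=\hat f(v)$. This function has slopes in $[\frac12,\frac32]$. Applying (1) to it and to $\mathrm{id}$, with $\mu=\frac12$, gives $\mathrm{id}/3-(f+g)/6$. So we can compute

$$\mathrm{sum}(f,g)=(f+g)/6\in\mathcal H.$$

*Compositions.* If moreover $g\ge0$, then $\mathrm{cross}_{-1,0}(f^*,g)=(g-f\circ g)/3$, which lies in $\mathcal H$. Applying sum to its negative and to $g/3$ gives

$$\mathrm{comp}(f,g)=(f\circ g)/18\in\mathcal H.$$

*Cutting.* Let $\tau=\min(\mathrm{id},1-\mathrm{id})$. If $g$ is 1-Lipschitz on $[0,1]$, then $\mathrm{cut}(g)=\max(-\tau,\min(g,\tau))$ lies in $\mathcal H$. It agrees with $g$ wherever $|g|\le\tau$.

*Dilations.* Suppose $h_m$ is available, and put $\varepsilon=1/(m+1)$ and $\eta=1/(m+2)$. For $f\in\mathcal H$, compute

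$$p=\max\bigl(\varepsilon(f^*-\mathrm{id}),\ 4\,\mathrm{id}-\tfrac43\bigr)\ \text{ on }[0,\tfrac23],\qquad D_f=\mathrm{cross}_{1,1}\bigl(p-\mathrm{id},\ \mathrm{id}+h_{m+1}\bigr)\ \text{ on }[0,1].$$

Both arguments are 3-Lipschitz. The functions that must cross are $p(t)$ and $(1+\varepsilon)u-\varepsilon t$. They are monotone as required, and they meet because $p(0)=0$ and $p(\frac23)=\frac43$. Since $D_f(u)$ is the maximum over $t$ of their minimum, $D_f$ is 2-Lipschitz.

Let $u=\eta v$ with $0\le v\le\frac13$. Then $(1+\varepsilon)u=\varepsilon v$, and the crossing occurs at $t=\hat f(v)\le\frac13$. Thus $D_f(\eta v)=\varepsilon(v-f(v))/3$, and in particular $D_f(0)=0$. It follows that $E_f=\mathrm{sum}(\mathrm{cut}(D_0/2),-\mathrm{cut}(D_f/2))$ lies in $\mathcal H$ and satisfies

$$E_f(\eta v)=\varepsilon f(v)/36\qquad(0\le v\le\tfrac13).\tag{2}$$

*Simulation.* Say that $f\in\mathcal H$ *represents $F$ at scale $\eta$* if $f((1+u)/6)=\eta F(u)$ for all $u\in[0,1]$. We maintain a handle $h_m$ and representatives of all registers at scale $\eta=1/(m+2)$.

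Initially, some $m$ of polynomial bit length gives explicit representatives. These can be built with (I1) and (I2). Indeed, a 1-Lipschitz function $f$ with affine pieces $l_i$ on $[a_i,b_i]$ satisfies

$$f(u)=\min_i\max\bigl(l_i(u),\ f(a_i)+a_i-u,\ f(b_i)+u-b_i\bigr).$$

Let $f,g,e$ represent $F,G,1$ at scale $\eta$.

- The functions $\lambda f$ and $\max(f,g)$ represent $\lambda F$ and $\max(F,G)$ at scale $\eta$.
- To represent $\mathrm{pre}\,F$ at scale $\eta$, restrict $f$ to $[\frac16,\frac13]$, apply (I3) with domain $[0,1]$, and cut. Cutting changes nothing on $[\frac16,\frac13]$, because $|f(t)|\le t$.
- The function $\mathrm{sum}(f,g)$ represents $F+G$ at scale $\eta/6$.
- The function $g'=\max(0,\mathrm{sum}(e,g))$ maps $(1+u)/6$ to $\eta(1+G(u))/6$ when $G$ has values in $[0,1]$. By (2), $\mathrm{comp}(E_f,g')$ then represents $F\circ G$ at scale $\varepsilon\eta/648$.

After each instruction, multiply by $\varepsilon$ and by constants as needed to bring all representatives to scale $\varepsilon\eta/648$. This scale is $1/(m'+2)$ for $m'=648\,m(m+3)+1294$. To obtain $h_{m'}$, use $h_{m+2}$ to divide $h_m$ by $m+3$, divide by 648, and increment the index 1294 times.

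Each instruction is thus replaced by a block of polynomial length whose text does not depend on the current $m$. The loops can therefore be kept. ∎

### 5.3 Evaluating a Crossing Program with Two Clocks

**Lemma 15.** *Given a crossing program with output $X$ and a rational $u_0\in\mathrm{dom}\,X$, one can build in polynomial time a strictly non-Zeno WTG with two bounded clocks and non-negative weights, and rationals $c$ and $\lambda>0$, such that its value is $c+\lambda X(u_0)$.*

We store a counter in the difference of the clocks, as in [15], and pay linear costs by wrapping clocks around, as in [4]. As in [14], weights deter a player from waiting when guards cannot.

*Proof.* Let $K$ be the number of instructions executed, and let $X_k$ be the content of a register $X$ after $k$ of them. The times at which a given line is executed form an arithmetic progression. Put

$$H=100,\quad\alpha_1=H,\quad\alpha_2=H(K+3),\quad\alpha_3=\alpha_1+\alpha_2,\quad M=10\alpha_3(K+2),$$

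and write $[K]=\{0,\dots,K\}$. The valuation $(0,M+z)$ *stores* the number $z$.

For now we allow rational constants and negative transition weights. Location weights are always non-negative. "Paying" means adding to the weight of the play. Locations that offer no choice belong to Min. There is one goal, and one sink with a loop of weight 1.

**Basic modules.**

1. *Add a constant $b$ to $z$ and pay an affine function of $z$.* Wait until $y=4M$ and reset $y$. Then wait until $x=4M+b$ and reset $x$. The delays are $3M-z$ and $M+z+b$, so non-negative location weights produce any slope. A transition weight adjusts the constant term.

2. *Discrete choices.* The guard $x=0$ lets a player choose a successor, or lets us compare $z$ with a constant, without changing $z$. With $O(\log i)$ binary choices, a player can pick $j\in\{0,\dots,i\}$, add a fixed multiple of $j$ to $z$, and pay a fixed multiple of $j$.

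3. *Real choices.* A player can pick $d$ in a given closed interval, add it to $z$, and pay a fixed multiple of $|d|$. The player chooses the sign, then waits in a location of weight 0 under a guard on $x$, after which $x$ is reset. Module 1, applied before and after, supplies the offset and the payment.

4. *Assertions.* A player asserts that $z\in I+\alpha T$, for an interval $I$ and a finite arithmetic progression $T$. The opponent either lets the game continue or challenges. In a challenge, the asserting player picks $j\in T$, the number $\alpha j$ is subtracted, and $z\in I$ is tested. The play goes to the goal if Min is proved right, and to the sink otherwise. Challenges carry no weight.

5. *Recoding.* Let $z=u+\alpha k$ with $|u|\le9$ and $k\in[K]$, and let $\alpha\neq\alpha'$ be among $\alpha_1,\alpha_2,\alpha_3$. Min picks $j\in[K]$, adds $(\alpha'-\alpha)j$, pays a fixed multiple of $j$, and asserts that $z\in[-9,9]+\alpha'[K]$.

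The assertion in Module 5 says that $\alpha(k-j)=\alpha'(k'-j)$ for some $k'\in[K]$. The integers $\alpha/H$ and $\alpha'/H$ are coprime, and one of them exceeds $K$. So the assertion is true exactly when $j=k$. By recoding there and back and using Module 1, we can pay any affine function of $u$ and $k$.

**Rounds.** For each register $X$ and sign $s=\pm1$, there is a location $[X,s]$. It is entered *properly* if it stores $u+Hk$ with $u\in\mathrm{dom}\,X$ and $k\in[K]$. Its intended value is $sX_k(u)$.

A round begins with Min either asserting that $k=0$, or naming a line and asserting that it is executed at time $k$. If $k=0$, the play goes to the goal. Otherwise $H$ is subtracted, and from now on $k$ denotes the decremented counter. If the line does not assign $X$, the play returns to $[X,s]$. If it does, the round continues as follows.

- (I1): Pay $s(au+b)$ and go to $[Y,\pm s]$.
- (I2): Max if $s=1$, or Min if $s=-1$, chooses between $[Y,s]$ and $[Z,s]$.
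- (I3): That same player either adds $d\in[-18,0]$ and asserts $z\in\mathrm{dom}\,Y+H[K]$, or adds $d\in[-18,18]$ and asserts $z\in\{\min\mathrm{dom}\,Y\}+H[K]$. The play goes to $[Y,s]$.

When all assertions are true, these rounds keep the counter $k$ and produce the intended value.

**The round for (I4).** Put $\gamma=s\beta$. The intended value $v$ is the common value, at some point $t^*$, of

$$g_1(t)=sY_k(t)+\gamma t\qquad\text{and}\qquad g_2(t)=sZ_k(u-\sigma t)+\gamma t.$$

One of these is non-decreasing and the other is non-increasing. If $\sigma=1$ and $\gamma<0$, substitute $u-t$ for $t$. This amounts to paying $\gamma u$, exchanging $Y$ and $Z$, and negating $\gamma$. So we may assume that $\gamma\ge0$ when $\sigma=1$.

If $\sigma=1$, first recode to $z=u+\alpha_3k$. Max now waits some time $d$. Define $z_1=z+d-M$ and $t=z_1-Hk$, so that the valuation is $(d,2M+z_1)$. A guard enforces $|d-M|\le50$ if $\sigma=0$, and $-H\le z_1\le H(K+1)$ if $\sigma=1$.

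The play passes without reset to a location of Min with a large weight $\rho$. She chooses one of two branches, which we describe assuming that she does not wait.

- *Branch 1.* Reset $x$ and subtract $M$. This stores $z_1=t+\alpha_1k$.
- *Branch 2, for $\sigma=1$.* Reset $y$, wait until $x=2M$, and reset $x$. This stores $z-z_1=(u-t)+\alpha_2k$.
- *Branch 2, for $\sigma=0$.* Wait until $y=4M$, reset $y$, wait until $x=4M$, and reset $x$. This stores $z=u+\alpha_1k$.

We arrange for $\gamma t$ to be paid.

- If $\sigma=1$, Max's location has weight $\gamma$, and $\gamma(z-M-Hk)$ is paid beforehand.
- If $\sigma=0$, it has weight $\gamma+1$, and $(\gamma+1)(z-M)-\gamma Hk$ is paid beforehand. Each branch then pays $-z_1$. Branch 1 uses Module 1. Branch 2 gives weight 1 to its first wait, which lasts $2M-z_1$, and subtracts $2M$.

In each branch whose stored number depends on $t$, Max may then add a correction $d'\in[-1,1]$, for which $-3|d'|$ is paid. He asserts that the result lies in $\mathrm{dom}\,Y+\alpha_1[K]$ in Branch 1, or in $\mathrm{dom}\,Z+\alpha_2[K]$ in Branch 2. After recoding to $\alpha_1$ if necessary, the play goes to $[Y,s]$ or $[Z,s]$ respectively.

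The *outcome* of the round is the weight paid plus the intended value of the next configuration.

*Max secures outcome at least $v$, unless Min waits longer than 1.* He chooses $t=t^*$. If Min waits $\delta\le1$, then $z_1$ is replaced by $z_1+\delta$ in the branches, and the weight grows by at least $(\rho-1)\delta$. His correction undoes the shift and loses at most $3\delta$. For $\rho\ge4$, the outcome is at least $v$.

*Min secures outcome at most $v$, or a successful challenge.* She does not wait. If $|t|>60$, then $\sigma=1$ and $51<|u-t|\le\alpha_2-191$. She takes Branch 2, where Max's assertion must be false.

If $|t|\le60$, any true assertion by Max keeps the counter $k$. She takes the branch of the non-decreasing function if $t\le t^*$, and the other branch otherwise. Call the chosen function $g_i$. If this branch has no correction, the outcome is $g_i(t)\le v$.

Otherwise, let Max correct $t$ to $t'$. Since $Y_k$ and $Z_k$ are 3-Lipschitz, correcting beyond $t^*$ gives him no more than stopping at $t^*$. So we may assume that $g_i(t')\le v$. The outcome is then

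$$g_i(t')+\gamma(t-t')-3|t-t'|\le v.$$

**Making all weights non-negative.** Pad the rounds with instantaneous moves of Min, so that each unchallenged round has exactly $h$ transitions and ends with such a move. Add a constant $C$ to the weight of each of these transitions.

To remove deadlocks, give each location other than the goal and the sink an escape transition of weight 0. It leads to the sink from Min's locations and to the goal from Max's. Intersect all guards with $x,y\le8M$.

Let $C_0$ bound the weight, before $C$ is added, of a partial round in which no time is spent at weight $\rho$. Choose $C\ge C_0+9$ so large that all transitions of rounds weigh at least 1, and put $\rho=(K+2)hC$. These numbers have polynomial bit length. All weights are now non-negative, and every cycle contains a transition of weight at least 1.

We show by induction on $k$ that a proper configuration of $[X,s]$ has value

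$$sX_k(u)+(k+1)hC.$$

Let each player follow the choices above, make only true assertions, and challenge exactly the false ones. A completed round adds $hC$, so the induction hypothesis and the bounds on outcomes handle the ordinary cases. It remains to check the exceptions.

- Against Max's strategy, a challenge or an escape by Min leads to the sink. If Min waits longer than 1 at weight $\rho$, the play weighs more than $\rho$, which exceeds the claimed value.
- Against Min's strategy, a challenge or an escape by Max ends the play with weight at most $(h-1)C+C_0\le hC-9$. This is at most the claimed value.

Finally, one transition from the zero valuation stores $u_0+HK$ and enters $[X,1]$. Rescaling time and weights by a common denominator makes all constants integral and multiplies the value by a known positive factor. ∎

*Proof of Theorem 2.* Combine Lemmas 13, 14 and 15. The value is strictly below $c$ if $w\in L$, and strictly above $c$ otherwise. This is a reduction to both problems. ∎

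**Remark 16.** Table 1 of [10] lists a 2EXPTIME bound for strictly non-Zeno games, attributed to value iteration [1, 6], next to the 3EXPTIME bound proved in [10]. By Theorem 2, the former would imply 2EXPTIME = 2AEXP(exp). Explicit value iteration cannot achieve it: the mask $\varphi_J$, and hence a value function of our game, has at least $2^J$ affine pieces, which is triply exponential.

## A Proofs of Section 3

### A.1 Proof of Lemma 4

We begin with the corner-point argument [5]. Describe a run following $\pi$ by the dates of its moves and by the dates $-\nu(x),-\nu(y)$ of the initial resets. These runs form a non-empty bounded convex set, defined by difference constraints with integer bounds. Its closure is obtained by relaxing the strict constraints, and has integer vertices.

The weights of these runs thus form an interval whose closure $I_\pi$ has integer endpoints. Since the game is zero-isolated, $I_\pi$ is $\{0\}$ or is contained in $[1,\infty)$ or $(-\infty,-1]$. It suffices to find $\omega$ such that $\omega(\pi)\in I_\pi$ for every cycle $\pi$.

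Choose a point $c(r)$ in the closure of each region $r$:

- for a point, the point itself;
- for a horizontal or vertical segment, its midpoint;
- for a diagonal segment, its lower endpoint;
- for a triangle, the midpoint of the side through which time enters it.

Consider an edge with source region $r$, firing region $r'$, transition $t$ and reset set $X$. If $r'$ is thin, the half-line $\{c(r)+d:d\ge0\}$ passes through $c(r')$. If $r'$ is a diagonal segment, the half-line contains its closure. If $r'$ is a triangle, the half-line passes through the midpoints of its horizontal and vertical sides.

In each case there is $d\in\frac12\mathbb N$ such that $c(r)+d$ lies in the closure of $r'$ and

$$(c(r)+d)[X:=0]=c(r'[X:=0]).$$

Give the edge the weight $\omega=d\,w(\ell)+w(t)$, where $\ell$ is its source location. Along $\pi$, these moves fit together and satisfy the relaxed constraints. Hence $\omega(\pi)\in I_\pi$. ∎

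### A.2 Proof of Lemma 5

Let $V_+$ be the complement of Min's attractor to the goal nodes. From $V_+$, Max can avoid the goals forever. From any other node, Min reaches a goal within $n$ moves, and so guarantees $W$.

As for finite games [9], we detect the value $-\infty$ with a mean-payoff game. Restrict the region graph to the attractor, weight it by $\omega$, and add loops of weight 0 to the goals. Let $V_-$ be the set of nodes of negative mean-payoff value, and $V_0$ the remaining nodes. This partition is computable in time polynomial in the size of the graph and the largest weight [19].

By positional determinacy [11], Min has a positional strategy under which all cycles reachable from $V_-$ are negative. Max has one under which all cycles reachable from $V_0$ are non-negative. Both lift to the timed game, and Lemma 4 applies to their cycles.

Any finite run splits into consecutive pieces that follow cycles, separated by at most $n$ single moves. To see this, cut at the last visit to the first node, take one move, and repeat.

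From $V_0$, let Max follow his strategy, and avoid the goals if the play enters $V_+$. By the decomposition, every play weighs at least $-W$.

From $V_-$, Min's strategy never reaches a goal. Given $j$, she follows it until some node has been visited $j+1$ times. The run up to the first of these visits weighs at most $W$, and the rest weighs at most $-j$. She then moves to a goal, for a total of at most $2W-j$. ∎

### A.3 Proof of Lemma 9

Pad the relations to a common arity. Let $T_i(j,\bar x,c)$ say that $j\in\{1,\dots,i\}$ and that $c\in\{0,1\}$ is the truth value of $R_j(\bar x)$. This relation has a prenex definition of polynomial length whose auxiliary atoms are $R_{j_1}(\bar u_1),\dots,R_{j_l}(\bar u_l)$, with all $j_h<i$.

Replace the $h$-th atom by $c_h=1$, quantify the $c_h$ existentially after the prefix, and add the conjunct

$$\forall j',\bar x',c'\ \Bigl(\bigvee_h\,(j',\bar x',c')=(j_h,\bar u_h,c_h)\ \Rightarrow\ T_{i-1}(j',\bar x',c')\Bigr).$$

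The new definition mentions $T_{i-1}$ once and no other auxiliary relation. Substituting the definitions into one another therefore only adds their lengths. Finally, $R_k(\bar x)$ is $T_k(k,\bar x,1)$. ∎
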